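# Reasoning about Indirect Effects with Unknown Durations: Undecidability and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Accounts of ramification by causal propagation let indirect effects occur in any order. We study what follows when each indirect effect has an unknown duration that varies between occurrences by at most a factor $\rho$, and is cancelled if its cause disappears first. We prove three results for finite propositional domains in which causal rules may form cycles. For every rational $\rho\ge1$, it is undecidable whether a given literal can hold after an action. Given rationals $\rho<\rho'$, however, polynomial space suffices to separate the outcomes that are possible with factor $\rho$ from those that are impossible with factor $\rho'$. This gap cannot be closed by taking a limit: it is again undecidable whether an outcome is possible with every factor above $\rho$.

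## 1. Motivation and Introduction

An action sets off indirect effects, and these take time. The result of the action may depend on which of two effects is faster. A commonsense reasoner seldom knows the durations involved. She does expect a device to take about as long on one occasion as on the next. This paper asks whether the consequences of that expectation can be computed.

### 1.1 The Ramification Problem

Thielscher (1997) described a circuit in which closing a switch may light a lamp for an instant, so that a detector may or may not react. He concluded that a theory of action must follow the propagation of indirect effects. Vo and Foo (2005) made the intermediate states explicit objects of reasoning. Their transition relation admits every order of the effects, and they explain the resulting alternatives by ignorance of the speeds of the devices. In the remark that closes their Section 6, they single out indirect effects with different durations as the representation issue that their framework leaves open.

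Ignorance of speeds is not the same as freedom of order, because one device may be used twice.

**Example 1** Consider a lamp that flashes again whenever the detector misses it. A relay cuts off the flash, but on the first occasion the relay has to warm up.

$$\begin{array}{ll}
sw,\neg relay\Rightarrow light & light\Rightarrow warm\\
light,warm\Rightarrow relay & relay\Rightarrow\neg light\\
light\Rightarrow detect & relay,\neg light,\neg detect\Rightarrow missed\\
missed,\neg light,\neg detect\Rightarrow\neg relay\quad & missed,detect\Rightarrow alarm
\end{array}$$

All fluents are false, and an action makes $sw$ true. If effects may occur in any order, the detector can miss the first flash and catch the second, so $alarm$ can result. With constant durations this is impossible, whatever they are, since the first flash is the longest. □

### 1.2 The Duration Problem

Earlier work has approached durations in four ways.

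1. *Known durations.* Karlsson, Gustafsson, and Doherty (1998) represent delayed effects of actions with explicit delays. Circuits with known delay bounds translate into timed automata (Maler & Pnueli, 1995), whose reachability problem is PSPACE-complete (Alur & Dill, 1994).

2. *Unknown constant durations.* In the logical analysis of gene regulation, each variable has an unknown delay for switching on and another for switching off (Thomas & D'Ari, 1990). Linear inequalities determine whether a given sequence of changes is feasible. They do not directly determine whether some feasible sequence reaches a given state, since there may be infinitely many sequences to try.

3. *Parametric timed automata.* Reachability is undecidable when guards contain unknown constants (Alur, Henzinger, & Vardi, 1993), even without equality tests (Doyen, 2007). It is decidable when no parameter is both a lower and an upper bound (Hune, Romijn, Stoelinga, & Vaandrager, 2002). These automata can compare several clocks with the same parameter, and their control moves take no time. A set of causal rules offers neither facility. It contains no numbers, no two effects are known to have equal durations, and the control mechanism itself has unknown delays.

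4. *Perturbed systems.* Small imprecisions can make verification easier (Fränzle, 1999). For timed automata with known constants, reachability under arbitrarily small perturbations is decidable (Puri, 2000). For Turing machines and richer hybrid systems, the same limit yields the co-recursively enumerable languages (Asarin & Bouajjani, 2001).

### 1.3 Towards a Solution

We give each literal $l$ an unknown duration $d(l)>0$. An occurrence of the effect $l$ takes between $d(l)$ and $\rho\,d(l)$, provided that its cause lasts that long. We call $\rho$ the *tolerance*. Tolerance 1 means constant durations, and a sufficiently large tolerance gives Vo and Foo's transition relation. For finite propositional domains, with cyclic rules allowed, we prove the following.

1. For every rational $\rho\ge1$, it is undecidable whether an outcome is possible at tolerance $\rho$. This holds even for domains in which propagation stops under all durations and all timings within the tolerance. Hence no effective calculus derives exactly the valid conclusions (Theorem 1 and Corollary 1).

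2. Given rationals $1\le\rho<\rho'$, a polynomial-space algorithm accepts every outcome that is possible at $\rho$, and only outcomes that are possible at $\rho'$. It needs no bound on the ratios between durations or on the length of the propagation. Thus the tolerance that an outcome requires can be computed to any precision (Theorem 2).

3. For every rational $\rho\ge1$, it is undecidable whether an outcome is possible at every tolerance above $\rho$ (Theorem 3).

Section 2 gives the semantics. Section 3 shows how causal rules can test their own durations. Section 4 presents the main results, and Section 5 discusses them. Lemmas are proved where they are stated, and the theorems are proved in Appendix A.

## 2. Domain Descriptions

### 2.1 Syntax

**Definition 2.1** A *domain description* $D$ consists of $n\ge1$ propositional fluents and a finite set of *rules* $\Psi\Rightarrow l$, where the *body* $\Psi$ is a set of literals and $l$ is a literal.

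A *state* is a complete and consistent set of literals. A literal $l$ is *pending* in $S$ iff $l\notin S$ and $\Psi\subseteq S$ for some rule $\Psi\Rightarrow l$. A state is *stable* iff nothing is pending in it. A *step* from $S$ makes a non-empty set of pending literals true, and leaves the other fluents unchanged. We say that these literals *fire*. A *chain* is a finite or infinite sequence $S_0,S_1,\dots$ of states linked by steps.

Let $S$ be the state produced by the direct effects of an action. We write $Trans_D(S)$ for the set of stable states in which a chain from $S$ ends. This is the relation of Vo and Foo (2005, Definitions 6.7 and 6.8), where we count a rule as applicable only while its conclusion is false.

### 2.2 Semantics

**Definition 2.2** Let $\rho\ge1$. A *$\rho$-timed chain* is a chain together with times $0=t_0<t_1<\cdots$ and a real number $d(l)>0$ for each literal, subject to the following condition.

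Suppose that $l$ is pending in $S_i$ and that $S_i$ is not the last state. Let $j$ be least such that $l$ is pending in all of $S_j,\dots,S_i$. Then the *age* $t_{i+1}-t_j$ of $l$ is at most $\rho\,d(l)$, and it is at least $d(l)$ if $l$ fires in the step to $S_{i+1}$.

We write $Trans^\rho_D(S)$ for the set of stable states in which a $\rho$-timed chain from $S$ ends.

Thus an interrupted effect starts afresh when its cause returns. This is the inertial delay of circuit theory, and it is what allows a detector to miss a short flash.

**Definition 2.3** A *query* is a triple $Q=(D,S,l)$. It is *possible at $\rho$* iff $l$ belongs to some state in $Trans^\rho_D(S)$. Its *critical tolerance* is
$$\rho^*(Q)=\inf\{\rho\ge1\mid Q\text{ is possible at }\rho\},$$
where $\inf\emptyset=\infty$.

**Example 1** (*continued*) The query for $alarm$ is not possible at 1. It is possible at every $\rho>1$: take $d(relay)=d(\neg light)=1$, $d(detect)=2$ and $d(warm)=\rho-1$. So its critical tolerance is 1 and is not attained. □

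**Observation 1** *$Trans^\rho_D(S)$ is non-decreasing in $\rho$, and equals $Trans_D(S)$ for $\rho\ge2^n$.*

Indeed, a shortest chain to a given state has fewer than $2^n$ steps, so we may take $t_i=i$ and $d\equiv1$.

**Observation 2** *The pairs $(Q,\rho)$ such that $\rho$ is rational and $Q$ is possible at $\rho$ are recursively enumerable.*

For a fixed finite chain, Definition 2.2 is a finite system of linear inequalities in the times and durations. We can therefore test the chains one by one.

## 3. Representing Races by Causal Rules

Both undecidability proofs use an intermediate model, in which a controller observes runners and can insist on inequalities between their lap times.

### 3.1 Race Machines

**Definition 3.1** A *race machine* has finite sets of *runners*, *lap types* and *control states*. A *kind* is a pair $(i,c)$ of a runner and a type.

There are initial, accepting and rejecting control states, and the last two are terminal. Every non-terminal state prescribes a type for each runner. It either has one successor, or names two runners to be *compared* and has two successors.

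The machine also has a finite set of *constraints* $(x,y,r)$, where $x,y$ are kinds and $r$ is a positive rational.

**Definition 3.2** An *execution* proceeds in rounds $t=1,2,\dots$ from the initial state. In each round every runner runs one lap of the prescribed type, with some positive length. Let $T_i(t)$ be the total length of the first $t$ laps of runner $i$. If the current state compares $i$ and $j$, then $T_i(t)$ and $T_j(t)$ must differ, and their order selects the successor.

The *spread* in round $t$ is $\max_{i,j}|T_i(t)-T_j(t)|$. The execution is *$\kappa$-calibrated* iff, for each constraint $(x,y,r)$, every lap of kind $x$ is at least $r\kappa$ times as long as every lap of kind $y$.

### 3.2 Threads and Timers

A *thread* is a finite directed graph with no self-loops and at most three edges incident with each node. Each edge has a *guard* of at most two literals. Guards of distinct edges leaving the same node contradict each other.

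We introduce a fluent for every node and edge. Let $e$ lead from $u$ to $v$ with guard $G$, and let $E$ consist of the negations of the other edges incident with $u$. The rules for $e$ are
$$\{u\}\cup E\cup G\Rightarrow e,\qquad e\Rightarrow\neg u,\qquad e,\neg u\Rightarrow v,\qquad e,v\Rightarrow\neg e .$$
Their bodies have at most five literals. Whatever the timing, the set of true fluents of the thread evolves as
$$\{u\},\ \{u,e\},\ \{e\},\ \{e,v\},\ \{v\}.$$
The guard $G$ holds in the state just before $e$ fires.

We write threads as programs with the following instructions.

- **await** $l$ is an edge with guard $\{l\}$.
- **pause** is an edge with empty guard.
- **set** $l$ is a node $u$ with the additional rule $u\Rightarrow l$, whose only outgoing edge has guard $\{l\}$.

In our programs, two threads are never simultaneously at nodes that set the same fluent, so **set** is an ordinary assignment. Multiway branches and merges are built from binary ones.

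A *timer* $\tau$ has two fluents, with rules $run_\tau\Rightarrow ring_\tau$ and $\neg run_\tau\Rightarrow\neg ring_\tau$. We write $d(\tau)$ for $d(ring_\tau)$ and use four abbreviations:

- **start** $\tau$: set $run_\tau$.
- **stop** $\tau$: set $\neg run_\tau$; await $\neg ring_\tau$.
- **wait** $\tau$: start $\tau$; await $ring_\tau$; stop $\tau$.
- **check** $\tau$: await $\neg ring_\tau$; stop $\tau$.

A timer will be started only when both its fluents are false. Definition 2.2 then gives two facts about every $\rho$-timed chain.

**(W)** A completed **wait** $\tau$ lasts longer than $d(\tau)$.

**(C)** The first guard of **check** $\tau$ is passed, if ever, at most $\rho\,d(\tau)$ after $\tau$ was started.

For (C), note that $ring_\tau$ is pending from the start of the timer up to the step in which the guard is passed. A thread that arrives after the timer has rung is blocked for good. Neither fact assumes anything about the speed of the threads.

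### 3.3 Formalisation

**Lemma 1** *From a race machine $R$ and a rational $\rho_0\ge1$ one can compute a query $Q=(D,S,detect)$ in which bodies have at most five literals and $S$ differs from a stable state in one fluent. For every $\rho\ge1$, with $\kappa=(\rho_0/\rho)^2$, it has the following properties.*

*(a) If $Q$ is possible at $\rho$, then $R$ has an accepting $\kappa'$-calibrated execution for some $\kappa'>\kappa$.*

*(b) If there is an infinite $\rho$-timed chain from $S$, then $R$ has an infinite $\kappa'$-calibrated execution for some $\kappa'>\kappa$. Its spread is bounded and its lap lengths are bounded away from zero.*

*(c) Let $\lambda$ assign positive lengths to the kinds, with $\lambda(x)>r\kappa\lambda(y)$ for each constraint $(x,y,r)$. Suppose that these lengths give an accepting execution whose spread is always below $\min_x\lambda(x)$. Then $Q$ is possible at $\rho$.*

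*Proof.* A kind $x=(i,c)$ has *floor timers* $f_i,g_{i,c}$ and *ceiling timers* $a_i,b_{i,c}$. Put
$$lo(x)=d(f_i)+d(g_{i,c}),\qquad up(x)=\rho\,\bigl(d(a_i)+d(b_{i,c})\bigr).$$
The threads are a coordinator, a helper, and one thread for each runner. The state in which only their initial nodes are true is stable, because each thread begins by awaiting a false fluent. The coordinator begins by awaiting $sw$, and $S$ is obtained by making $sw$ true.

*Calibration.* The coordinator and the helper treat the constraints one after another. For a constraint $s=(x,y,r)$, choose positive integers $p,q$ with $p/q=r\rho_0^2$. Let $\tau_1,\dots,\tau_{2q}$ list the two floor timers of $x$ alternately, and let $a,b$ be the ceiling timers of $y$. The programs, with their loops unrolled, are:

> Coordinator: start $\tau_1$; set $open_s$; for $k=2,\dots,2q$ do {pause; start $\tau_k$; check $\tau_{k-1}$}; await $done_s$; check $\tau_{2q}$.
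>
> Helper: await $open_s$; repeat $p$ times {wait $a$; wait $b$}; set $done_s$.

*The race.* The coordinator next starts every $a_i$ and sets $begin$. In round $t$ it does the following, where fluents are identified with bits.

1. It writes the prescribed lap types into fluents reserved for this purpose, and then sets $go$ to $t\bmod2$.
2. If $i$ and $j$ are to be compared, it takes one of two edges. One is guarded by $fin_i\equiv t$ and $fin_j\not\equiv t\pmod 2$. The other has the same guard with $i,j$ exchanged.
3. It awaits $fin_k\equiv t\pmod2$ for every runner $k$, and moves to the next control state of $R$.

On rejection it halts. On acceptance it conducts one extra round, with arbitrary types and no comparison, and then sets $detect$ and halts.

Runner $i$ awaits $begin$ and then executes the following for $t=1,2,\dots$

> wait $f_i$; await $go\equiv t\pmod 2$; read its type $c$;
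> start $b_{i,c}$; check $a_i$; wait $g_{i,c}$;
> start $a_i$; set $fin_i$ to $t\bmod2$; check $b_{i,c}$.

Only the parity of $t$ is needed, so the threads are finite. During calibration the two active threads use different timers, and neither touches a timer once $begin$ is set. Every other assigned fluent has a single writer. So assignments never conflict.

No runner can finish round $t+1$ before all have finished round $t$. Hence each runner reads the correct type, and the parities are unambiguous.

*(a)* Consider a $\rho$-timed chain in which $detect$ becomes true. All calibrations have been completed.

For the constraint $s=(x,y,r)$, fact (W) shows that more than $p\cdot up(y)/\rho$ elapses between $open_s$ and $done_s$. On the other hand, $\tau_1$ starts before $open_s$, each $\tau_k$ starts before $\tau_{k-1}$ is checked, and $\tau_{2q}$ is checked after $done_s$. By (C), the elapsed time is at most $q\rho\cdot lo(x)$. Hence
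$$lo(x)>r\kappa\cdot up(y).\tag{1}$$

Let $T_i(t)$ be the time of the $t$-th change of $fin_i$, measured from the moment when $begin$ becomes true, and let $T_i(0)=0$. The extra round ensures that every runner has passed all the checks of the earlier rounds.

Consider such a round, in which runner $i$ has kind $x=(i,c)$. It waits out both floor timers between $T_i(t-1)$ and $T_i(t)$. Also, $a_i$ starts before $T_i(t-1)$, the timer $b_{i,c}$ starts before $a_i$ is checked, and $b_{i,c}$ is checked after $T_i(t)$. So (W) and (C) give
$$lo(x)\le T_i(t)-T_i(t-1)\le up(x).\tag{2}$$

A comparison guard holds only when one runner has finished the round and the other has not. The coordinator therefore follows an accepting execution with these lap lengths. There are finitely many constraints, so (1) remains true with some $\kappa'>\kappa$ in place of $\kappa$. By (2), the execution is $\kappa'$-calibrated.

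*(b)* The helper has no cycle, and every cycle of another thread includes a round. If only finitely many rounds are completed, the thread fluents change finitely often. The same then holds for the assigned fluents and the timers.

An infinite chain therefore completes infinitely many rounds, and (1) and (2) hold throughout. Laps have length at least $\min_x lo(x)$. Since $T_i(t)<T_j(t+1)$ for all $i,j$, the spread is at most $\max_x up(x)$.

*(c)* Choose $h$ above every spread of the given execution and below every $\lambda(x)$. We choose a small $\zeta>0$ and then a much smaller $\eta>0$. Put
$$d(f_i)=h,\qquad d(g_{i,c})=\lambda(i,c)-h,$$
$$d(a_i)=\frac{h+\zeta}{\rho},\qquad d(b_{i,c})=\frac{\lambda(i,c)-h+\zeta}{\rho}.$$
The positive edge literal of the pause before "start $\tau_k$" gets duration $\rho\,d(\tau_{k-1})-\zeta$. All remaining literals get duration $\eta$.

Let a timer ring at age $d(\tau)$ when it is started within a **wait**, and at age $\rho\,d(\tau)$ otherwise. Let every other literal $l$ fire at age $d(l)$. This determines a $\rho$-timed chain. The constants in $O(\eta)$ below depend only on the programs and the given finite execution.

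In calibration, $\tau_{k-1}$ is stopped at age $\rho\,d(\tau_{k-1})-\zeta+O(\eta)$, before it rings. Measured from the start of $\tau_1$, the last timer cannot ring before $q\rho\lambda(x)-2q\zeta$. The helper finishes at $p(\lambda(y)+2\zeta)/\rho+O(\eta)$. The hypothesis on $\lambda$ says that $p\lambda(y)/\rho<q\rho\lambda(x)$. So the last check also succeeds when $\zeta$ and $\eta$ are small.

We show by induction on the rounds that every lap of kind $x$ takes $\lambda(x)+O(\eta)$, and that the coordinator follows the given execution.

- The previous spread is below $h$. Hence the new value of $go$ is present before any runner completes its wait for $f_i$.
- The two ceiling timers are therefore stopped at ages $h+O(\eta)$ and $\lambda(x)-h+O(\eta)$. Neither has rung, so both checks succeed.
- The coordinator reaches the comparison within $O(\eta)$ of setting $go$, which is before any runner finishes. The two compared totals differ in the given execution. For small $\eta$, the coordinator thus takes the correct edge between the two arrivals.

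So $detect$ becomes true. Only finitely many rounds occur, so the chain is finite, as shown in (b). Our schedule continues as long as anything is pending, so the last state is stable. □

REMARK: The estimates in (c) survive sufficiently small changes to all the durations. The construction does not rely on an exact coincidence between them.

## 4. Reasoning about Durations: Exact and Approximate Consequences

We write $\Sigma^0_1$ for the recursively enumerable problems and $\Pi^0_1$ for their complements.

### 4.1 Fixed Tolerance

**Theorem 1** *Let $\rho_0\ge1$ be rational. Deciding whether a query $(D,S,l)$ is possible at $\rho_0$ is $\Sigma^0_1$-complete. Hardness holds even if bodies have at most five literals, $S$ differs from a stable state in one fluent, and there is no infinite $\rho_0$-timed chain from $S$. If $\rho_0>1$, deciding whether $\rho^*(Q)<\rho_0$ is also $\Sigma^0_1$-complete.*

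The proof stores a counter as the lag between two runners. Calibration forces all timing errors to have the same sign. Errors then cannot cancel, and a test at the end bounds their total over the entire computation.

Passing to the complement gives the following.

**Corollary 1** *For no rational $\rho\ge1$ is there a recursively enumerable calculus that derives exactly the true statements of the form "$l$ holds in every state of $Trans^\rho_D(S)$".*

### 4.2 Approximate Reasoning

We now measure the age of each literal on a grid proportional to its own duration. The difficulty is that the grids may differ by arbitrarily large factors. We show that such factors can be compressed.

Fix $\rho\ge1$ and an integer $K\ge2$, and put
$$N=2^n(\lceil2\rho K\rceil+1)^{2n},\qquad \varepsilon=\frac1{4nK}.$$

**Definition 4.1** A *scale* with $k\le2n$ levels gives each literal $l$ a level in $\{1,\dots,k\}$ and an integer $\alpha_l$ with $K\le\alpha_l<2K$. Put $\beta_l=\lceil\rho(\alpha_l+1)\rceil$.

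A *configuration* consists of a state and a count $c(l)\in\{0,\dots,\beta_l\}$ for each literal. There are at most $N$ configurations, and two sorts of moves between them.

- A *firing move* performs a step in which each fired literal has $c(l)\ge\alpha_l$. Literals pending both before and after the step keep their counts. All other counts become 0.
- A *$j$-tick* adds 1 to the count of each pending literal of level $j$. It is allowed only if no count then exceeds its bound.

A *1-block* is a sequence of zero or more firing moves followed by a 1-tick. A *$(j+1)$-block* is a sequence of $j$-blocks followed by a $(j+1)$-tick.

**Definition 4.2** A *sketch* from $S$ to $S'$ consists of a scale, positive integers $m_1,\dots,m_{k-1}\le N/\varepsilon$, and a sequence of $k$-blocks that leads from $S$, with zero counts, to $S'$. Every $(j+1)$-block must contain between $m_j$ and $(1+\varepsilon)m_j$ $j$-blocks.

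**Lemma 2** *Let $S'$ be stable.*

*(a) If $S'\in Trans^\rho_D(S)$, there is a sketch from $S$ to $S'$.*

*(b) If there is a sketch from $S$ to $S'$, then $S'\in Trans_D^{\rho(1+13/K)}(S)$.*

*Proof.* (a) Take a $\rho$-timed chain from $S$ to $S'$. For each literal choose an integer power of two $h_l$ with $K\le d(l)/h_l<2K$, and put $\alpha_l=\lfloor d(l)/h_l\rfloor$. Let $h^{(1)}<\dots<h^{(k)}$ be the distinct values of $h_l$. The literal $l$ has level $j$ if $h_l=h^{(j)}$.

Place $j$-ticks at the times $\phi+ih^{(j)}$ for $i\ge1$. Here $\phi\in(-h^{(1)},0)$ is chosen so that no tick coincides with a step. Order simultaneous ticks by increasing level, and stop at the first $k$-tick after the chain has ended.

An interval of length $L$ whose endpoints are not ticks contains between $\lfloor L/h_l\rfloor$ and $\lceil L/h_l\rceil$ ticks of the level of $l$. So $l$ fires only with count at least $\alpha_l$, and its count never exceeds $\beta_l$. We have obtained a legal sequence of $k$-blocks, in which every $(j+1)$-block contains exactly $M_j=h^{(j+1)}/h^{(j)}$ $j$-blocks.

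Put $m_j=\min(M_j,N/\varepsilon)$. Suppose that some $(j+1)$-block contains more than $N/\varepsilon+N$ $j$-blocks. Two of the first $N+1$ of these begin in the same configuration. Delete the part of the sequence between these two beginnings.

This removes between 1 and $N$ whole $j$-blocks and keeps the sequence legal. It does not change the number of immediate sub-blocks of any other surviving block. Repeating the operation yields a sketch.

(b) Let each 1-block last one time unit. Put its firing moves at distinct interior times, in order, and its tick at the end. Higher ticks take no time.

Write $H_j=m_1\cdots m_{j-1}$, with $H_1=1$. Since $(1+\varepsilon)^{2n}\le1+1/K$, every $j$-block lasts between $H_j$ and $(1+1/K)H_j$. A pending literal of level $j$ with count $c$ therefore has age between $(c-1)H_j$ and $(c+1)(1+1/K)H_j$.

For $l$ of level $j$, put $d(l)=(\alpha_l-1)H_j$. Then $l$ never fires before age $d(l)$. Since $\beta_l+1\le\rho(\alpha_l+3)$, the ratio of its age to $d(l)$ never exceeds
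$$\rho\,\frac{\alpha_l+3}{\alpha_l-1}\cdot\frac{K+1}{K}\le\rho\,\frac{(K+3)(K+1)}{(K-1)K}\le\rho\Bigl(1+\frac{13}K\Bigr).\qquad\square$$

**Theorem 2** *There is a polynomial-space algorithm which, given a query $Q$ and rationals $1\le\rho<\rho'$ in binary, accepts if $Q$ is possible at $\rho$ and rejects if $Q$ is not possible at $\rho'$. This task is PSPACE-hard for every fixed pair $\rho<\rho'$. Moreover, in space polynomial in $|Q|$ and $b$, one can decide whether $\rho^*(Q)$ is finite and, if so, compute it to within $2^{-b}$.*

### 4.3 Closing the Gap

Theorem 2 suggests another semantics: accept an outcome if it is possible at every tolerance above $\rho_0$. With $\rho_0=1$, this describes durations that are constant up to arbitrarily small fluctuations. It is the analogue of the limit that Puri (2000) showed to be decidable for timed automata.

The counters of Theorem 1 fail under this semantics, because their unit can be smaller than the fluctuations. We instead store an integer $m$ as $m\theta$ modulo 1, where $\theta$ is determined by the durations. As the computation proceeds, the domain verifies with increasing precision that $\theta$ is the number $(\sqrt5-1)/2$.

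Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers. For $j\ge1$ put
$$e_j=F_j\theta-F_{j-1},\qquad u_j=(-1)^{j+1}e_j.$$

**Lemma 3** *Let $\theta\in[8/13,5/8]$ and $k\ge4$. Suppose that $u_j\ge0$ for $4\le j\le k+3$. Then:*

*(a) $|e_j|<1/2$ for $4\le j\le k+4$;*

*(b) 0 lies strictly between $e_k$ and $e_{k+1}$;*

*(c) for integers $m,m'$ with $0<m<F_k$, the number $m\theta-m'$ lies outside the closed interval with endpoints $e_k,e_{k+1}$.*

*The supposition always holds for $k=4$. If $\theta=(\sqrt5-1)/2$, then every $u_j$ is positive.*

*Proof.* We have $u_{j+2}=u_j-u_{j+1}$. The values $u_4,\dots,u_7$ are $2-3\theta$, $5\theta-3$, $5-8\theta$ and $13\theta-8$, and all lie in $[0,1/2)$. The difference of two numbers in $[0,1/2)$ has absolute value below $1/2$, which gives (a) by induction.

Since $F_{j+1}e_j-F_je_{j+1}=F_j^2-F_{j+1}F_{j-1}=\pm1$, two consecutive $u_j$ cannot both vanish. Hence $u_k=u_{k+1}+u_{k+2}$ and $u_{k+1}=u_{k+2}+u_{k+3}$ are positive. This is (b).

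By the same identity, there are integers $v,w$ with $(m,m')=v(F_k,F_{k-1})+w(F_{k+1},F_k)$. The condition $0<m<F_k$ forces $vw<0$. So $ve_k$ and $we_{k+1}$ have the same sign, and
$$|m\theta-m'|=|ve_k+we_{k+1}|\ge|e_k|+|e_{k+1}|.$$
This gives (c). Finally, $u_j=\theta^j$ when $\theta=(\sqrt5-1)/2$. □

**Theorem 3** *Let $\rho_0\ge1$ be rational. Deciding whether $\rho^*(Q)\le\rho_0$, that is, whether $Q$ is possible at every $\rho>\rho_0$, is $\Pi^0_1$-complete. Hardness holds even if bodies have at most five literals and the initial state differs from a stable state in one fluent.*

## 5. Discussion and Future Work

Vo and Foo suggested that durations could be accommodated by giving each indirect effect its own next-time operator. If the durations are unknown and behave as in Definition 2.2, Corollary 1 shows that no effective extension of this or any other form is both sound and complete. The obstacle arises after a single action, with complete knowledge of the initial state and no failed qualifications.

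Theorem 2 describes what a reasoner can have instead. Let her conclude $l$ whenever the algorithm rejects the query for the complement of $l$. All her conclusions are then valid at tolerance $\rho$, and she obtains every conclusion that is valid at $\rho'$. The problem is in the same complexity class as reasoning without durations. By Theorems 1 and 3, however, for each rational $r>1$ neither $\rho^*(Q)<r$ nor $\rho^*(Q)>r$ is decidable, although $\rho^*(Q)$ is computable to any precision.

Several ingredients have precedents. Storing counters in timing information goes back at least to Alur et al. (1993), and Miller (2000) used irrational constants for this purpose. Pairing counters to control one-sided errors is familiar from lossy counter machines (Mayr, 2003). Measuring time by ticks is the idea of digitisation (Henzinger, Manna, & Pnueli, 1992). Letting perturbations cause acceptance when a computation does not halt follows Asarin and Bouajjani (2001). The steps specific to unknown durations are the calibration in Lemma 1, the compression of unbounded ratios in Lemma 2, and the progressive verification of $\theta$ in Theorem 3.

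Our negative results need cycles among the rules. If there is no infinite chain from $S$ even when timing is ignored, every chain has fewer than $2^n$ steps. The search in Observation 2 then decides possibility. We have not classified irrational tolerances, and we do not know whether a finite critical tolerance can be transcendental.

## Appendix A

We use the theorem of Minsky (1967) that halting is $\Sigma^0_1$-complete for deterministic two-counter machines started with zero counters. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. We may assume that a machine halts only with both counters zero.

**Proof of Theorem 1.** Both problems are in $\Sigma^0_1$ by Observation 2. For hardness, we construct a race machine from a two-counter machine $M$, and let $Q$ be the query given by Lemma 1.

(i) *The race machine.* There are two lap types, 0 and 1. A *register* consists of a *late* runner $i$ and an *early* runner $j$, and has value $T_i-T_j$. Each counter of $M$ has two registers, $X$ and $\bar X$. For every late runner $i$, early runner $j$ and type $c$, there is a constraint $((i,c),(j,c),1)$.

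A round *applies* $+1$, $0$ or $-1$ to a register by giving its late and early runners the types $(1,0)$, $(0,0)$ or $(0,1)$, respectively. Comparing the two runners tests the sign of the register.

Until the closing phase, whenever $k$ is applied to $X$, $-k$ is applied to $\bar X$. Let $m$ be the sum of the numbers applied to $X$ so far. The counter value $v$ is represented by $m=3v-2$. The machine first applies $-1$ twice to each $X$. It then simulates $M$, using three applications for each increment or decrement, and treating a counter as zero iff its register $X$ tests negative.

When $M$ halts, the machine applies $+1$ twice to each $X$. In the *closing phase* it applies $-1$ to all four registers. It accepts if all four then test negative, and rejects otherwise.

(ii) *If $Q$ is possible at $\rho_0$, then $M$ halts.* By Lemma 1(a), there is an accepting 1-calibrated execution. For each type $c$, choose a number $L_c$ that is at least the length of every early lap of type $c$ and at most that of every late lap of type $c$. Put $\delta=L_1-L_0$.

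Applying $k$ changes a register by at least $k\delta$. So $X=m\delta+E$, where the error $E$ starts at 0 and never decreases. Define $\bar E$ in the same way for $\bar X$.

Over the whole execution, the numbers applied to $X$ and $\bar X$ sum to $-2$. The closing tests therefore give
$$-2\delta+E+\bar E<0$$
at the end. Hence $\delta>0$, and $0\le E<2\delta$ throughout the execution.

Thus $X<0$ whenever $m=-2$, and $X>0$ whenever $m\ge1$. By induction, every simulated zero test is correct. Since the execution accepts, $M$ halts.

(iii) *If $M$ halts, then $Q$ is possible at $\rho_0$.* Suppose that the correct simulation takes $J$ rounds, including the closing phase. Give a lap of type $c$ the length $2J+c$ for early runners, and $2J+c+1/(2J)$ for late runners.

Every register then exceeds the sum of the numbers applied to it by an amount in $[0,1/2]$. All tests have their intended outcomes, and the execution accepts. Its spread is at most $J+1/2<2J$.

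The constraints hold strictly with $\kappa=1$, so Lemma 1(c) applies at $\rho_0$. If $\rho_0>1$, it also applies at some $\rho<\rho_0$, by strictness. With (ii), this shows that $\rho^*(Q)<\rho_0$ iff $M$ halts.

(iv) *Every $\rho_0$-timed chain from $S$ is finite.* Otherwise Lemma 1(b) gives an infinite $\kappa'$-calibrated execution with $\kappa'>1$. It never enters the closing phase.

The late runner $i$ of $X$ and the early runner $j$ of $\bar X$ thus have the same type in every round. Hence $T_i(t)\ge\kappa'T_j(t)$ for all $t$. Lap lengths are bounded away from zero, so $T_j(t)\to\infty$. The spread is therefore unbounded, contrary to Lemma 1(b). □

**Proof of Theorem 2.**

(i) *The algorithm.* Put $K=2+\lceil13\rho/(\rho'-\rho)\rceil$, so that $\rho(1+13/K)\le\rho'$. For $Q=(D,S,l)$, accept iff there is a sketch from $S$ to a stable state containing $l$. This is correct by Lemma 2.

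A nondeterministic procedure guesses the scale and the $m_j$, and then guesses the moves one at a time. It stores the current configuration and, for each level, the number of sub-blocks completed in the current block. Both $\log K$ and $\log N$ are polynomial in the input size, so this takes polynomial space. Nondeterministic and deterministic polynomial space coincide (Savitch, 1970).

(ii) *Hardness.* Take a deterministic Turing machine that always halts, uses polynomial space, and decides a PSPACE-complete language. For a given input, one thread of polynomial size simulates it. Fluents hold the tape contents, the nodes record the control state and head position, and $detect$ is set on acceptance.

The thread's behaviour does not depend on timing. Firing each pending literal at age $d(l)$ gives a timed chain for every tolerance. So the query is possible at every tolerance if the machine accepts, and at none otherwise.

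(iii) *The critical tolerance.* By Observation 1, a call with $\rho=2^n$ and $\rho'=2^n+1$ decides whether $\rho^*(Q)$ is finite. If it is, it lies in $[1,2^n]$.

Given an interval containing $\rho^*(Q)$, call the algorithm on its trisection points $\rho<\rho'$. Acceptance implies $\rho^*(Q)\le\rho'$, and rejection implies $\rho^*(Q)\ge\rho$. Each call removes a third of the interval, so $O(n+b)$ calls suffice. □

**Proof of Theorem 3.** We have $\rho^*(Q)>\rho_0$ iff the algorithm of Theorem 2 rejects for some rationals $\rho_0<\rho<\rho'$. So the problem is in $\Pi^0_1$.

For hardness, we construct a race machine from a two-counter machine $M$, and let $Q$ be the query given by Lemma 1. We show that $\rho^*(Q)\le\rho_0$ iff $M$ does not halt.

(i) *Types and constraints.* There are three lap types: *plain*, *half* and *turn*. In an *ideal run* their lengths are exactly $10$, $10+\frac12$ and $10+\theta$, for some $\theta\in[8/13,5/8]$, and a tied comparison may be resolved either way.

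For all runners $i,j$, including $i=j$, we impose the constraints $((i,c),(j,c'),r)$ listed below.

| $c$ | $c'$ | $r$ |
|---|---|---|
| any type | the same type | $1$ |
| half | plain | $21/20$ |
| plain | half | $20/21$ |
| turn | plain | $(10+8/13)/10$ |
| plain | turn | $10/(10+5/8)$ |

Parts (ii) and (iii) describe the machine by its behaviour in ideal runs.

(ii) *Registers.* Runner 0 is a reference. Every other runner $i$ is a register with value $T_i-T_0$. We add $1/2$ or $\theta$ to a register by giving its runner a half or turn lap while all the others run plain laps. We subtract by exchanging these roles. A comparison tests the sign of a register or the order of two registers.

The first round adds $1/2$ to a special register $Z$. Every round of the program below is followed by an extra round of plain laps, in which the machine accepts if $Z$ tests negative. This is the only way to accept, so no ideal run accepts.

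To *increment* a register, add $\theta$, subtract $1/2$ and test the sign. Then subtract $1/2$ if the outcome is positive, and add $1/2$ otherwise. To *decrement*, do the same with all signs reversed.

A register *stores* the net number $m$ of its increments. However ties are resolved, its value after each such operation lies in $[-1/2,1/2]$ and is congruent to $m\theta$ modulo 1. In particular, its value is 0 if $m=0$. Its value is $e_j$ if $m=F_j$ and $|e_j|<1/2$.

A *window* is a pair of registers. The *zero test* declares a register to be zero iff two comparisons place it between the registers of the active window. Suppose that this window stores $(F_k,F_{k+1})$ and that $u_j\ge0$ for $4\le j\le k+3$. By Lemma 3, the test is then correct and free of ties for stored values $0\le m<F_k$.

(iii) *The program.* The machine has two windows, a probe, registers $A$ and $B$, scratch registers, and the two counters of $M$. It works in stages $k=4,5,\dots$, keeping the parity of $k$ in its control state. At the start of stage $k$ the following invariant holds.

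- The active window stores $(F_k,F_{k+1})$, and the idle window stores $(F_{k-1},F_k)$.
- The probe stores $F_{k+3}$, and $(A,B)$ stores $(F_{k-1},F_{k-2})$.
- We have $u_j\ge0$ for $4\le j\le k+3$.

A fixed sequence of increments establishes this for $k=4$, by Lemma 3. Stage $k$ consists of four steps.

1. Increment the registers of the idle window $A+B$ and $2A+B$ times, respectively. Increment the probe $3A+2B$ times. They now store $F_{k+1}$, $F_{k+2}$ and $F_{k+4}$.
2. Test the sign of the probe, and reject unless the outcome is $(-1)^{k+1}$.
3. Exchange the roles of the windows. Then replace $(A,B)$ by $(A+B,A)$.
4. Simulate one instruction of $M$, and reject if $M$ has halted.

Step 1 uses the usual loops that move $A$ or $B$ into a scratch register and back. It tests only stored values below $F_k$, so its tests are correct.

In step 2 the probe has value $e_{k+4}$, by Lemma 3(a). If the run continues, then $u_{k+4}\ge0$. The new window therefore gives correct zero tests below $F_{k+1}$. This suffices for step 3, where tested values are at most $F_k$, and for step 4, where they are at most $k-3$. The invariant is thus restored.

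Two conclusions follow.

- If $M$ halts, there is a number $J$ such that every ideal run rejects within $J$ rounds. This holds for all admissible $\theta$ and all resolutions of ties.
- If $M$ does not halt and $\theta=(\sqrt5-1)/2$, the ideal run is infinite and has no ties. For zero tests and probe tests this follows from Lemma 3. For increments and decrements it holds because $m\theta$ is never congruent to $1/2$ modulo 1.

In all rounds, register values have absolute value below 2.

(iv) *If $M$ does not halt, then $Q$ is possible at every $\rho>\rho_0$.* Here $\kappa=(\rho_0/\rho)^2<1$. Choose an irrational $\gamma\in(0,1/4)$ with $1-\gamma/10>\kappa$. Use the ideal lengths for $\theta=(\sqrt5-1)/2$, but shorten every lap of the runner of $Z$ by $\gamma$. Then $\lambda(x)>r\kappa\lambda(y)$ for every constraint.

The other registers behave as in the infinite ideal run. After $t$ rounds we have $Z=1/2-t\gamma$, which is never zero and is eventually negative. Since $Z$ is tested in every second round, the execution accepts, with spread below 4 throughout. All laps are longer than 9, so Lemma 1(c) applies.

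(v) *If $M$ halts, then $\rho^*(Q)>\rho_0$.* Suppose instead that $Q$ is possible at every $\rho>\rho_0$. By Lemma 1(a), there are accepting $\kappa_\nu$-calibrated executions with $\kappa_\nu\to1$. Rescale each so that the first lap of runner 0, which is plain, has length 10.

By the constraints, the lengths of all plain laps tend uniformly to 10, and those of all half laps to $10+\frac12$. The turn laps of the $\nu$-th execution lie in
$$\bigl[\kappa_\nu(10+8/13),\ (10+5/8)/\kappa_\nu\bigr],$$
and any two of them have ratio at least $\kappa_\nu$. After passing to a subsequence, they therefore tend uniformly to $10+\theta$ for some $\theta\in[8/13,5/8]$.

Truncate each execution after $J$ rounds, or at acceptance if that comes sooner. There are finitely many possible control paths, so along a further subsequence the path is the same. Each comparison on this path is a strict inequality between sums of at most $J$ lap lengths. In the limit it holds weakly.

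The path is therefore the beginning of an ideal run. It either accepts, or lasts $J$ rounds without rejecting. Both alternatives contradict (ii) and (iii). □
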